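# Inferring Register Automata with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howar, Steffen, Jonsson and Cassel showed that register automata can be learned from membership and equivalence queries. Their bound contains the factor $3^{pm}$, where $p$ is the number of parameters of an action and $m$ the length of a counterexample. We remove this factor in two ways. If the target has $r$ registers and $t$ transitions, and its guards are the paths of decision trees, it can be learned in time $r^{O(r)}p^{O(\log t)}m^{O(1)}$, with ordinary register automata as hypotheses. For $(\log t)^{12}\le p\le t$ the order of the exponent $\log t$ is optimal, unconditionally: a learner whose hypotheses have conjunctive guards needs $p^{\Omega(\log t)}$ queries or a hypothesis with that many transitions. If hypotheses may use Boolean circuits as guards and running time is not counted, every regular data language can be learned with $(tp)^{O(1)}r^{O(r)}$ queries and hypotheses of that size.

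## 1 Introduction

Automata learning builds a model of a component by testing it. Protocol messages carry identifiers, addresses and passwords, and the reaction to a message depends on which of these values agree with one another or with earlier ones. Register automata describe such behavior. Their guards mention only the comparisons that matter, so a model can stay small even when messages have many fields.

The known learning bounds do not reflect this. Howar, Steffen, Jonsson and Cassel [18, Theorem 1] learn a regular data language with $O(t+nr)$ equivalence queries and
$$O\big(tnr\,(np)^r+(t+nr)\,pm\,3^{pm}\big)$$
membership queries. Here $n$, $t$ and $r$ count the locations, transitions and registers of the canonical automaton, $p$ is the largest arity of an action, and $m$ is the length of the longest counterexample. This is exponential in $p$ even for $r=0$ and $m=1$.

In this paper we study how the cost must depend on $p$. We count the size of hypotheses as well as queries, since majority votes over exponentially many automata make few queries trivial to achieve.

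1. A target whose transitions are selected by decision trees of rank $k$ can be learned in time $(tm)^{O(1)}r^{O(r)}p^{O(k+1)}$, without knowledge of $t$, $r$ or $k$. When the guards are the paths of these trees, $k\le\log t$ (Theorem 1). For such targets $O(t)$ equivalence queries and $(p+r)^{O(r)}p^{O(\log t)}$ membership queries suffice, if $t$ and $r$ are known and time is not counted (Theorem 2).
2. Every regular data language can be learned with $(tp)^{O(1)}r^{O(r)}$ queries and hypotheses of that size, if their guards may be Boolean circuits and time is not counted (Theorem 3).
3. With the conjunctive guards of [18], $p^{\Omega(\log t)}$ queries or hypothesis transitions are necessary for $(\log t)^{12}\le p\le t$, already for targets with tree-shaped guards and no registers (Theorem 4). If hypotheses must also examine the parameters from left to right, the lower bound becomes $2^{\Omega(p)}$ (Theorem 5).

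The gain is asymptotic and has a price. The algorithm of Theorem 1 may ask more equivalence queries than that of [18], and our algorithms need not return the canonical automaton.

**Related Work.** The algorithm of [18] builds on $L^*$ [2] and on the canonical automata of [9]. Its successors $SL^*$ [10], $SL^\lambda$ [11] and $SL^\lambda_=$ [13] handle further data theories or need fewer tests, and $SL^\lambda$ uses $O(t)$ equivalence queries. They are presented for actions of arity one. Learners for nominal automata [19, 14] allow larger arities, but enumerate the equality patterns of a letter, of which there are $2^{\Theta(p\log p)}$. Zhou [22] bounds the number of queries independently of $m$ for a fixed nominal alphabet. We know of no earlier bound that is subexponential in $p$ for both queries and hypothesis size.

Several of our tools are known. Rank and the $p^{O(\log t)}$ bound for Boolean decision trees are due to Ehrenfeucht and Haussler [12]; see [4, 21] for the connection with decision lists and equivalence queries. Intersecting examples and demoting failed rules follow [17]. Guards are delegated to separate learners in [3], for symbolic automata without registers. We analyze counterexamples as in [20], and detect stored values by substituting fresh ones, as in [1] and in the search for relevant variables of [5]. Section 4 uses the certificate method [15, 16], the exchange of equivalence for membership queries [8], and votes over a random sample [7]. Our contributions are the treatment of assignments at a cost polynomial in $p$, the resulting upper bounds, and the hard languages.

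**Organization.** Section 2 fixes the model. Section 3 develops the algorithm, and Section 4 reduces the number of queries. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Register automata and decision trees

Let $D=\{1,2,\dots\}$ be the set of data values and $A$ a finite nonempty set of actions, each of arity at most $p$. A *data word* is a sequence of letters $\alpha(\bar d)$, where $\bar d$ is a tuple over $D$ whose length is the arity of $\alpha$. A *data language* is a set of data words closed under permutations of $D$.

**Definition 1.** A *register automaton* (RA) has finitely many locations, registers and transitions. One location is initial, and each is accepting or rejecting. A transition consists of a source location, an action, a guard, an assignment and a target location. Its *variables* are the registers and the formal parameters of the action. The guard is a conjunction of literals $z=z'$ and $z\ne z'$ over distinct variables. The assignment is a partial map from registers to variables. □

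A *state* is a location with a partial valuation of the registers, initially empty. An equality involving an undefined register is false. A transition is enabled if its guard holds. Taking it updates all registers simultaneously and leaves unassigned ones undefined. A word is accepted if some run on it ends in an accepting location.

As in [18], a *DRA* is an RA in which every reachable state has an enabled transition for every letter, and no word has both an accepting and a rejecting run. Languages of DRAs are called *regular*. Any state that a DRA reaches on $u$ accepts exactly the words $v$ for which $uv$ is in the language.

We write $n,t,r$ for the numbers of locations, transitions and registers. Unreachable locations can be deleted, so we assume that each location of a DRA has a transition for every action, and hence $n|A|\le t$. We take $p,t,m\ge2$, use binary logarithms, and abbreviate $(r+2)^{O(r)}$ by $r^{O(r)}$.

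A *decision tree* is a binary tree whose inner nodes test equalities. A leaf has *rank* 0. A node whose subtrees have ranks $k_0,k_1$ has rank $k_0+1$ if $k_0=k_1$, and $\max(k_0,k_1)$ otherwise. A tree of rank $k$ has at least $2^k$ leaves, and replacing a node by one of its subtrees does not increase the rank.

**Definition 2.** A decision tree *for* a location $l$ and an action $\alpha$ has its leaves labeled by $\alpha$-transitions from $l$. For every reachable state at $l$ and every letter $\alpha(\bar d)$, it must lead to an enabled transition. The *rank* of a DRA is the least $k$ such that every pair $(l,\alpha)$ has such a tree of rank at most $k$. A DRA is *tree-guarded* if every pair $(l,\alpha)$ has such a tree with no more leaves than there are $\alpha$-transitions from $l$. □

A tree-guarded DRA has rank at most $\log t$. Every DRA has rank at most $p+r$: compare each variable in turn with the earlier ones until a match is found. This determines all equalities, and each variable adds at most one to the rank.

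**Definition 3.** A DRA is *sequential* if, for each location and action with parameters $q_1,\dots,q_a$, the transitions correspond one-to-one to the leaves of a tree of depth $a$ of the following form. A node at depth $j-1$ has a set $I$ of registers and parameters preceding $q_j$. It has an edge labeled $q_j=z$ for each $z\in I$, and a *default edge* labeled $\bigwedge_{z\in I}q_j\ne z$. The guard of a leaf is the conjunction along its path. □

Testing the members of each $I$ one after another shows that sequential DRAs are tree-guarded. Definition 3 is modeled on the decision trees from which canonical automata are built in [9, 10], but no proof below depends on those constructions. Any DRA, canonical or not, becomes tree-guarded when it is given one transition per leaf of its decision trees. Our bounds for tree-guarded targets count transitions in this way.

*Example 1.* A login compares a name and a password with two registers. It has three transitions: wrong name, right name but wrong password, and success. (The examples of [18] treat the two failures as one.) Its tree has rank 1, and so does any check of a conjunction that stops at the first violated literal. □

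## 3 Active learning of RAs with many parameters

The learner knows $A$ and has access to an unknown regular data language $\mathcal L$. A *membership query* tests whether a word is in $\mathcal L$. An *equivalence query* submits a hypothesis and returns *yes* or a word on which the hypothesis is wrong. The learner succeeds when it receives *yes*.

The factor $3^{pm}$ in [18] arises when an accidental equality is removed from a counterexample, because each later occurrence of the value must then be reassigned. We avoid this search. Accidental equalities are removed by intersecting the equality patterns of different counterexamples. Stored values are found by hiding values in the prefix while the suffix stays fixed.

Fix a DRA $\mathcal A$ for $\mathcal L$ of rank at most $k$, and put $P=p+r$. Until Section 3.5 the learner is given $r$ and $k$.

### 3.1 Residual languages and ghost values

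Let $G$ be a countably infinite set of *ghosts*, disjoint from $D$. Membership depends only on equalities, so $\mathcal L$, membership queries and runs of $\mathcal A$ extend to words over $D\cup G$. We call these words *prefixes*. The *residual* of a prefix $u$ is
$$\mathcal L_u=\{v \text{ over } D : uv\in\mathcal L\}.$$
A ghost is thus a value that never occurs again. Renaming ghosts injectively does not change the residual.

A prefix $u$ is *normal of dimension $j$* if its values from $D$ are exactly $1,\dots,j$. For distinct values $d_1,\dots,d_j$, let $u(\bar d)$ result from replacing each $i$ by $d_i$, after renaming the ghosts of $u$ away from $\bar d$. The *class* of a normal prefix consists of its dimension and its residual.

Consider a state reached on a normal prefix of dimension at most $r$. After renaming ghosts, each register is undefined, holds one of $1,\dots,r$, or holds one of $r$ fixed ghosts. The state determines the residual, which gives the following bound.

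**Proposition 1.** The normal prefixes of dimension at most $r$ have at most $N=n(r+1)(2r+1)^r$ classes. □

Now fix a normal prefix $u$ of dimension $j\le r$ and an action $\alpha$ of arity $a$. An *input* is a tuple $x\in(D\cup G)^{j+a}$ whose first $j$ entries are distinct. It is *proper* if it contains no ghost. Put
$$u[x]=u(x_1,\dots,x_j)\,\alpha(x_{j+1},\dots,x_{j+a}),$$
with the ghosts of $u$ renamed away from all of $x$. The *pattern* $eq(x)$ is the equivalence relation $\{(i,i'):x_i=x_{i'}\}$ on the at most $P$ positions.

Choose a run of $\mathcal A$ on $u$, ending in location $l$. At the end of the corresponding run on $u(x_1,\dots,x_j)$, each register is undefined, holds a ghost of $u$, or holds $x_i$ for a fixed $i$. Each test in the tree for $(l,\alpha)$ therefore becomes a constant or a test $x_i=x_{i'}$. Remove the constant tests, and call the set of inputs reaching a leaf a *cell*. All inputs in a cell enable the same transition, and its assignment reads at most $r$ fixed positions of $x$.

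**Proposition 2.** The cells are the leaves of a decision tree of rank at most $k$. For each cell $R$ there is a set $S_R$ of at most $r$ positions such that $\mathcal L_{u[x]}=\mathcal L_{u[y]}$ whenever $x,y\in R$ agree on $S_R$. □

### 3.2 Learning transitions

A *transition learner* for $(u,\alpha)$ maps each proper input $x$ to an input $\hat x$, its *proposal*, which keeps at most $r$ values of $x$ and otherwise consists of ghosts. A *refutation* is a pair $(x,v)$ with $v$ in exactly one of $\mathcal L_{u[x]}$ and $\mathcal L_{u[\hat x]}$. On a refutation the learner updates itself or *fails*, after which it is no longer used. We define learners of levels $0,1,2,\dots$.

**Level 0.** The learner keeps an equivalence relation $E$ on positions and a set $J$ of at most $r$ classes of $E$. Initially $E$ relates all positions and $J=\emptyset$.

Suppose $E\subseteq eq(x)$ and $F$ is a set of $E$-classes. Let $x|_F$ agree with $x$ on the classes in $F$, and carry on every other class a ghost reserved for that class. Then
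$$E\subseteq eq(x|_F)\subseteq eq(x),\tag{1}$$
so $x|_F$ is an input. The proposal is $x|_J$ if $E\subseteq eq(x)$, and a tuple of distinct ghosts otherwise. A refutation $(x,v)$ is handled by one of two steps.

- **A: Dropping equalities.** If $E\not\subseteq eq(x)$, set $E:=E\cap eq(x)$ and $J:=\emptyset$.
- **B: Finding a stored value.** Otherwise form $J=F_0\subset F_1\subset\dots\subset F_h$ by adding the remaining classes one at a time. Then $x|_{F_0}=\hat x$ and $x|_{F_h}=x$. Query all words $u[x|_{F_i}]\,v$. Two consecutive answers differ. Add to $J$ the class that was added between them, and fail if now $|J|>r$.

Step A occurs at most $P-1$ times, and for each value of $E$ step B occurs at most $r$ times without failure. The learner therefore receives at most $P(r+1)\le P^2$ refutations.

Suppose that the inputs of all refutations lie in one cell $R$. In step B, $E$ is the intersection of their patterns, including that of the current $x$. So $E$ contains the equalities defining $R$. The disequalities defining $R$ hold in $x$. By (1), every $x|_{F_i}$ lies in $R$. Two consecutive ones differ on a single class, so by Proposition 2 the class added to $J$ meets $S_R$. Classes are disjoint, hence $|J|\le r$, and the learner does not fail.

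**Level $i\ge1$.** A *condition* is a literal over the positions, or *true*. There are at most $P^2$ conditions. For each, the learner keeps a counter, initially 1, and a learner of level $i-1$. Conditions are sorted by increasing counter, with ties broken in a fixed order. The proposal for $x$, and any refutation at $x$, are delegated to the first condition that $x$ satisfies.

When the learner of a condition fails, it is replaced by a new one and the counter is increased by one. The level-$i$ learner fails when a counter exceeds $P^2$. It thus uses at most $P^4$ learners of level $i-1$, and receives at most $P^{4i+2}$ refutations.

Call a set $X$ of inputs *$i$-simple* if there is a decision tree of rank at most $i$ in which the members of $X$ reaching any one leaf lie in a single cell. We show by induction that a level-$i$ learner does not fail on refutations with inputs from an $i$-simple set $X$. The case $i=0$ was treated above.

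For $i\ge1$, assume that no test is repeated on a path. Every inner node has a child of rank less than $i$. Starting at the root, record the literal leading to such a child and move to the other child. On reaching a leaf, record *true*. This gives distinct conditions $c_1,\dots,c_h$ with $c_h=\mathit{true}$ and $h\le\binom P2+1$. The set $X_g$ of members of $X$ that satisfy $c_g$ but none of $c_1,\dots,c_{g-1}$ is $(i-1)$-simple.

The counter of $c_g$ never exceeds $g$, by induction on $g$. Indeed, its learner is new when the counter becomes $g$. From then on $c_1,\dots,c_{g-1}$ precede $c_g$, so this learner sees only inputs from $X_g$ and does not fail. In particular the counter of *true* is at most $h$. A condition with counter $h+1$ comes after *true* and receives nothing. All counters thus stay at most $h+1\le P^2$.

By Proposition 2 the set of all inputs is $k$-simple. This proves:

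**Proposition 3.** A transition learner of level $k$ never fails and receives at most $P^{4k+2}$ refutations. Each costs at most $P+1$ membership queries. □

### 3.3 Hypothesis construction

The algorithm keeps a set $U$ of normal prefixes of dimension at most $r$ and a set $V$ of data words, both initially $\{\varepsilon\}$. The *row* of a normal prefix $u$ consists of its dimension and $\mathcal L_u\cap V$. Members of $U$ have distinct rows, so $|U|\le N$. Each pair $(u,\alpha)\in U\times A$ has a transition learner of level $k$.

Such a learner currently contains at most $P^{2k}$ learners of level 0. The inputs delegated to one of them are described by a conjunction: at each level, one condition holds and the preceding ones do not. We split this conjunction further. Inputs with $E\not\subseteq eq(x)$ are split by the first pair of $E$ that they violate. The others are split by the equalities among the classes in $J$. Conjunctions that no input satisfies are dropped; this is checked by closing the equalities under transitivity. The proper inputs are now partitioned by at most $P^{2k}(P^2+(r+1)^r)$ conjunctions.

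On each conjunction $g$ the proposal has a fixed form. That is, there are a normal prefix $u_g$ of dimension $j'\le r$ and positions $i_1,\dots,i_{j'}$ such that, for all proper $x$ satisfying $g$, the entries at these positions are distinct and
$$u[\hat x]=u_g(x_{i_1},\dots,x_{i_{j'}})\tag{2}$$
up to renaming of ghosts. The positions are those of the first occurrences of the values from $D$ in $\hat x$.

As long as the row of some $u_g$ does not occur in $U$, we add $u_g$ to $U$ and create its transition learners. Afterwards we form the hypothesis $\mathcal H$. Its locations are the members of $U$, the initial one is $\varepsilon$, and $u$ accepts if $\varepsilon\in\mathcal L_u$. At a location of dimension $j$, registers $1,\dots,j$ hold distinct values. Together with the parameters of a letter they form a proper input. Each conjunction $g$ becomes a transition with guard $g$. It stores positions $i_1,\dots,i_{j'}$ and leads to the member of $U$ with the row of $u_g$.

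**Proposition 4.** $\mathcal H$ is a DRA with at most $N$ locations and $r$ registers. Each reachable state has exactly one enabled transition for each letter. □

### 3.4 Hypothesis validation

Let $w=a_1\cdots a_h$ be a counterexample, and let $(u_i,\bar d_i)$ be the state of $\mathcal H$ after $i$ letters. Let $\beta_i$ be the truth value of
$$a_{i+1}\cdots a_h\in\mathcal L_{u_i(\bar d_i)}.$$
Then $\beta_0$ says whether $w\in\mathcal L$, and $\beta_h$ whether $\mathcal H$ accepts $w$. These differ, so binary search finds an $i$ with $\beta_{i-1}\ne\beta_i$ using $O(\log m)$ queries. Any such $i$ will do.

Put $u=u_{i-1}$ and $v=a_{i+1}\cdots a_h$. Let $x$ be the input formed by $\bar d_{i-1}$ and $a_i$, and let $g$ be the guard that it satisfies. The value $\beta_{i-1}$ says whether $v\in\mathcal L_{u[x]}$. We query whether $v\in\mathcal L_{u[\hat x]}$.

If the answer differs from $\beta_{i-1}$, then $(x,v)$ is a refutation, and we pass it to the transition learner.

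Otherwise, by (2), $v$ separates the residuals of $u_g(\bar d_i)$ and $u_i(\bar d_i)$. Choose a permutation $\pi$ of $D$ that maps $\bar d_i$ to $(1,\dots,j')$, and add $\pi(v)$ to $V$. The row of $u_g$ now differs from that of $u_i$. It already differed from all other rows of $U$, so $u_g$ enters $U$.

**Proposition 5.** Each counterexample produces a refutation or a new location. Hence $|V|\le N$, and there are at most $N+N|A|P^{4k+2}$ counterexamples. □

### 3.5 Correctness and complexity

By Proposition 5 some equivalence query is answered *yes*. Put $B=t\,(r+2)^r\,p^{k+1}$, where we may take $k\le P$. If $r\le p$ then $P\le p^2$. If $r>p$ then $P^{k+1}\le(2r)^{2r+1}$. In both cases $P^{k+1}=B^{O(1)}$, and also $N|A|=B^{O(1)}$.

The numbers of rounds, of guards and of row entries are therefore $B^{O(1)}$, even if all rows are recomputed in every round. Prefixes have length at most $N$ and suffixes length at most $m$. A round costs $B^{O(1)}+O(\log m)$ membership queries and time $(Bm)^{O(1)}$.

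It remains to remove the knowledge of $r$ and $k$. For $b=1,2,\dots$, run the algorithm with all guesses $r',k'\le b$. Abandon a run if a top-level transition learner fails, or if the number of rounds, of current level-0 learners, or of conjunctions generated in a round would exceed $2^b$. Hypothesis construction and validation are well defined for any guess. Stage $b$ costs $(2^bp)^{O(1)}\log m$ queries, of which $2^{O(b)}$ are equivalence queries, and time $(2^bpm)^{O(1)}$. The correct guess runs to completion at some stage $b=O(\log B)$.

**Theorem 1.** The language of a DRA with $t$ transitions, $r$ registers and rank $k$ can be learned with $B^{O(1)}$ equivalence queries, $B^{O(1)}\log m$ membership queries and time $(Bm)^{O(1)}$, where $B=t(r+2)^rp^{k+1}$. The learner is deterministic and knows only $A$. Its hypotheses are DRAs of size $B^{O(1)}$. For tree-guarded targets,
$$B^{O(1)}=r^{O(r)}\,p^{O(\log t)}.\qquad\square$$

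For fixed $r$ and $k$ the running time is polynomial in $t$, $p$ and $m$, with a degree independent of $r$.

## 4 Reducing the number of queries

In this section computation is free, but hypotheses must remain small.

**Definition 4.** A data language $\mathcal M$ is a *$K$-consensus* of a finite class $\mathcal C$ if, under some probability distribution on $\mathcal C$, each word is classified differently from $\mathcal M$ with probability less than $1/K$. □

By the union bound, on any $K$ words some member of $\mathcal C$ then agrees with $\mathcal M$.

The following standard learner [8, 15, 16] keeps the set $\mathcal V$ of members of $\mathcal C$ consistent with all answers. Let $K\ge2$. If there is a word on which each answer is given by at least $|\mathcal V|/K$ members, it queries this word. That multiplies $|\mathcal V|$ by at most $1-1/K$. Otherwise the majority vote of $\mathcal V$ is a $K$-consensus, and the learner submits it. A counterexample leaves fewer than $|\mathcal V|/K$ members.

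**Proposition 6.** $\mathcal C$ can be learned with at most $1+\log|\mathcal C|/\log K$ equivalence queries, each on a $K$-consensus, and at most $K\ln|\mathcal C|$ membership queries. On a target outside $\mathcal C$, the learner succeeds or empties $\mathcal V$ within the same bounds. □

It remains to show that every consensus has a small automaton.

### 4.1 Tree-guarded targets

Let $\mathcal C$ consist of the languages of tree-guarded DRAs with at most $t$ transitions and $r$ registers. Such a language is determined by the trees, the targets and assignments at their leaves, and the accepting locations. Hence
$$\log|\mathcal C|=O\big(t(\log t+(r+1)\log P)\big).$$

Run the algorithm of Section 3 with $r$ and $k=\min(\lfloor\log t\rfloor,P)$, allowing any choice of the index $i$ in Section 3.4. Say that it *consults* the counterexamples, the words defining $\beta_{i-1}$ and $\beta_i$, and all membership queries outside the binary search. On a member of $\mathcal C$ it consults fewer than $K_0=r^{O(r)}p^{O(\log t)}$ words, counted with repetition. This bound does not depend on $m$.

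Now let $K=K_0\,t\,P^{r+1}$, and run the algorithm on a $K$-consensus $\mathcal M$. Any initial part of this run that consults at most $K_0$ words is also a legal run on some member of $\mathcal C$. So the run can neither fail, nor consult $K_0$ words, nor exceed the size bound of Section 3. It therefore ends with a small DRA for $\mathcal M$, and Proposition 6 applies.

**Theorem 2.** Given $t$ and $r$, the languages of tree-guarded DRAs with at most $t$ transitions and $r$ registers can be learned with $O(t)$ equivalence queries and $(p+r)^{O(r)}p^{O(\log t)}$ membership queries. The hypotheses are DRAs of size $r^{O(r)}p^{O(\log t)}$. No bound on the running time is claimed. □

### 4.2 Arbitrary targets

A *circuit DRA* is defined like a DRA, except that guards are Boolean circuits over equalities. Its size $s$ is the length of a binary encoding, which we take to be at least $p$, $r$ and $t$. Every DRA is a circuit DRA of size $(tP)^{O(1)}$.

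Let $\mathcal C$ consist of the languages of circuit DRAs of size at most $s$ with at most $r$ registers, so $|\mathcal C|\le2^{s+1}$. Fix an automaton for each, and let it always take its first enabled transition. Proposition 1 holds for these automata with $N=s(r+1)(2r+1)^r$. Put $K=N(N+1)\ge4r+4$, and let $\mathcal M$ be a $K$-consensus. We construct an automaton for $\mathcal M$.

**A: Registers.** Call $d\in D$ *live* in a prefix $w$ if replacing $d$ by a new ghost gives a prefix $w'$ with $\mathcal M_{w'}\ne\mathcal M_w$. Two words $wv,w'v$ witness this. An automaton that agrees with $\mathcal M$ on both stores $d$ after $w$, since otherwise it would reach the same state on $w$ and $w'$. As $K\ge2r+2$, at most $r$ values are live in $w$.

We have $v\in\mathcal M_{w'}$ if and only if, for all but finitely many $e\in D$, replacing $d$ by $e$ in $v$ gives a word of $\mathcal M_w$. So liveness depends only on $\mathcal M_w$. Consequently any set of values that are not live can be turned into ghosts, one at a time, without changing the residual.

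**B: Locations.** With respect to $\mathcal M$, the normal prefixes of dimension at most $r$ have at most $N$ classes. Otherwise $N(N+1)$ words would witness $N+1$ different classes for some member of $\mathcal C$. Choose a set $U$ of representatives containing $\varepsilon$, and a set $V$ of at most $N$ suffixes that gives them distinct rows. Rows then determine classes.

**C: Transitions.** Let $u\in U$, let $\alpha$ be an action, and let $x$ be a proper input. For a set $S$ of at most $r$ values of $x$, obtain the normal prefix $u_{x,S}$ from $u[x]$ by turning the values outside $S$ into ghosts and numbering those in $S$ in order of first occurrence in $x$.

Take one $x$ of each pattern. Call *relevant* the two witnesses of each value live in $u[x]$, and the words $u_{x,S}\,v$ for all $S$ and all $v\in V$. There are at most $N|A|P^P(2r+2^PN)$ relevant words.

Draw $\ell$ automata independently from the distribution in Definition 4. By Hoeffding's inequality, the probability that at least $\ell/(2r+2)$ of them disagree with $\mathcal M$ on a given word is at most $\exp(-2\ell/(4r+4)^2)$. For some $\ell=s^{O(1)}$ we can therefore fix a sample in which this happens on no relevant word. By closure under permutations, what follows holds for all proper inputs.

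Let $S(x)$ be the set of values of $x$ that more than $\ell r/(r+1)$ sampled automata store after $u[x]$.

- Each automaton stores at most $r$ values, so $|S(x)|\le r$.
- Fewer than $\ell/(r+1)$ automata err on a witness of a given live value, so $S(x)$ contains all live values.
- A majority vote of the sample gives the correct row of $u_{x,S(x)}$, and hence its representative $u'\in U$.

If $\bar d$ lists $S(x)$ in order of first occurrence, steps A and B give $\mathcal M_{u[x]}=\mathcal M_{u'(\bar d)}$. Let the automaton move to $u'$ and store $\bar d$, and let $u$ accept if $\varepsilon\in\mathcal M_u$. By induction on the length of a word, it accepts $\mathcal M$.

**D: Size.** Each value of $S(x)$ is missed by fewer than $\ell/(r+1)$ sampled automata, so one of them stores all of $S(x)$. Given $u$, each of its transitions reads a fixed set of at most $r$ positions. Thus $\bar d$ can always be read off one of at most $\ell s(r+1)^r$ tuples of positions.

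Create a transition for each such tuple and each $u'$. Its guard says that the vote yields $u'$ and that this is the first tuple that yields $\bar d$. To evaluate the guard, a circuit simulates one step of each sampled automaton from its fixed state after $u$. It then looks up that automaton's row for $u_{x,S(x)}$ in a table of at most $N$ entries, as counted in Proposition 1. The whole automaton has size $s^{O(1)}r^{O(r)}$.

Now apply Proposition 6. If $s$ and $r$ are unknown, try all pairs $(s',r')$ in increasing order of $s'(r'+2)^{r'}$. This increases the total cost only polynomially.

**Theorem 3.** The language of any circuit DRA of size $s$ with $r$ registers can be learned with $s^{O(1)}r^{O(r)}$ queries, using circuit DRAs of size $s^{O(1)}r^{O(r)}$ as hypotheses. If $s$ and $r$ are given, only $O(s)$ of the queries are equivalence queries. In particular, every regular data language can be learned with $(tp)^{O(1)}r^{O(r)}$ queries and such hypotheses, where $t$ and $r$ refer to any DRA for it. No bound on the running time is claimed. □

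## 5 Hard examples

The lower bounds use one action and languages of one-letter words, which we identify with tuples. The targets have no registers and three locations: the initial one, an accepting one, and a rejecting sink. The last two have one transition each.

Suppose that a random target disagrees with a language $\mathcal M$ on each word with probability at most $\epsilon$, and that every permitted hypothesis $\mathcal H$ disagrees with $\mathcal M$ on some word $w_{\mathcal H}$. Let the teacher return $w_{\mathcal H}$ whenever it is a counterexample. Fix the learner's random choices, and run it for $Q$ queries with answers according to $\mathcal M$. With probability at least $1-Q\epsilon$ the target agrees with $\mathcal M$ on all words queried or returned. The real run is then the same, and contains no *yes*. Averaging gives the usual converse of the certificate method.

**Proposition 7.** In this situation, for every possibly randomized learner that asks at most $Q$ queries, there is a target on which it succeeds with probability at most $Q\epsilon$. □

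A sequential guard cannot go back and compare two earlier parameters. It can imitate such a comparison with small error. For $h\in\{0,1\}^a$ put
$$\mathrm{Lock}_h(x,y,\bar z)=\bigwedge_{h_j=0}z_j=x\ \wedge\bigwedge_{h_j=1}z_j=y .$$
If $x=y$, this says that all $z_j$ equal $x$, whatever $h$ is. If $x\ne y$, a given $\bar z$ satisfies it for at most one $h$.

### 5.1 Hypotheses with conjunctive guards

Let $t$ be sufficiently large and $p\ge(\log t)^{12}$. Put
$$\kappa=\lfloor(\log t)/13\rfloor,\qquad a=\lfloor\min(p^{1/11},2^{\kappa/9})\rfloor.$$
Then $a$ is large, and
$$\kappa\log a\le a,\qquad 10\kappa+a^8<2^\kappa,\qquad 10\kappa(a+2)a^8\le a^{11}\le p.\tag{3}$$
We write $[j]$ for $\{1,\dots,j\}$.

**A: A code with colorings.** Take a binary linear code of length $10\kappa$, dimension $2\kappa$ and minimum distance greater than $2\kappa$. The greedy Gilbert–Varshamov construction provides one, because a Hamming ball of radius $2\kappa$ has fewer than $2^{8\kappa}$ points. Give each codeword $w$ a coloring $\chi_w:[a^8]\to[a^4]$ such that the following holds.

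> (∗) For all $I\subseteq[10\kappa]$ with $|I|\le\kappa$ and all $W\subseteq[a^8]$ with $|W|\le a^2$, some codeword $w$ is zero on $I$ and has $\chi_w$ injective on $W$.

Choose the colorings independently and uniformly. By linearity, at least $2^\kappa$ codewords are zero on $I$. Each coloring fails to be injective on $W$ with probability at most $\binom{a^2}{2}/a^4\le1/2$. So (∗) fails with probability at most $2^{10\kappa+a^8}2^{-2^\kappa}<1$, and suitable colorings exist.

Let $y=(y_{i,u})$ consist of $10\kappa$ *blocks* $i$, each with $a^8$ entries $u$. Say that $y$ *fits* $w$ if

- every block $i$ with $w_i=1$ is constant, and
- in every block $i$ with $w_i=0$, we have $y_{i,u}\ne y_{i,v}$ whenever $u\ne v$ and $\chi_w(u)=\chi_w(v)$.

In a block of the second kind, each value occurs at most $a^4$ times.

**B: The targets.** The parameters are, in this order, arrays $x$ and $y$ of the above shape, a tuple $\bar z_{i,u}$ of length $a$ for each $(i,u)$, and unused padding up to arity $p$. This is possible by (3). Let $\Phi$ say that $x=y$, that all entries of each $\bar z_{i,u}$ equal $y_{i,u}$, and that $y$ fits some codeword. Let $\mathcal M$ be the set of tuples that violate $\Phi$.

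Choose independently and uniformly a string $h\in\{0,1\}^a$ and, for each block $i$, a pair $u_i<v_i$. Given a tuple, let the bit $e_i$ be 1 if $x_{i,u_i}=x_{i,v_i}$. Let $w(e)$ be a codeword nearest to $e$, with ties broken in a fixed way. The target accepts the tuples that violate
$$\Phi':\quad y\text{ fits }w(e)\ \wedge\ \bigwedge_{i,u}\mathrm{Lock}_h(x_{i,u},y_{i,u},\bar z_{i,u}).$$

This language has a sequential DRA. While reading $x$, the tree branches on the bits $e_i$. For fixed $e$, $\Phi'$ is a conjunction of at most $a^{22}$ literals. In it, each parameter is related to earlier ones either by one equality or only by disequalities. Each literal thus adds one edge on which $\Phi'$ is known to fail, and below which no more branching is needed. All runs on a tuple give the same verdict, and there are at most $2^{10\kappa}(a^{22}+1)+2\le2^{13\kappa}\le t$ transitions.

**C: The targets are close to $\mathcal M$.** Fix a tuple. If $x\ne y$, then $\Phi$ is false, and $\Phi'$ holds for at most one $h$. This has probability at most $2^{-a}\le a^{-\kappa}$.

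If $x=y$, then $\Phi'$ implies $\Phi$. Conversely, suppose that $\Phi$ holds and $y$ fits $w$. Where $w_i=1$ we have $e_i=1$. Where $w_i=0$ we have $e_i=1$ with probability at most $(a^4-1)/(a^8-1)\le a^{-4}$, independently for different blocks. Unless more than $\kappa$ bits are wrong, $w(e)=w$ and $\Phi'$ holds. So $\Phi'$ fails with probability at most $2^{10\kappa}a^{-4\kappa}\le a^{-\kappa}$. We may therefore take $\epsilon=a^{-\kappa}$.

**D: $\mathcal M$ needs many transitions.** Let an RA agree with $\mathcal M$ on all one-letter words. Consider the guards of its transitions from the initial location to accepting locations. Registers are initially undefined, so literals mentioning them are constants. Substitute $y_{i,u}$ for $x_{i,u}$ and for the entries of $\bar z_{i,u}$, give the padding distinct new values, and remove constant literals and false guards. We obtain conjunctions over $y$ whose disjunction says exactly that $y$ fits no codeword.

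Draw $y$ as follows. Each position is independently *stray* with probability $1/a$, and then gets a value of its own. The other positions of a block share one value, which is different for different blocks. With probability at least $1-e^{-a^7}-2/a\ge1/2$, block 1 has at least one and at most $a^8/2$ stray positions. It is then not constant and contains a value more than $a^4$ times, so $y$ fits no codeword.

We claim that each of our conjunctions $g$ has probability at most $(2/a)^\kappa$. Suppose that $g$ has larger probability.

- Every equality of $g$ lies within a block, and forces both its positions not to be stray. If more than $a^2$ positions occurred in equalities, the probability would be at most $(1-1/a)^{a^2}\le e^{-a}\le a^{-\kappa}$. So the set $W$ of indices $u$ of these positions has size at most $a^2$.
- Let $I$ be the set of blocks that contain both sides of a disequality of $g$. Such a disequality holds with probability at most $2/a$, and blocks are independent. So $|I|<\kappa$. Moreover, one side of each such disequality occurs in no equality of $g$, since otherwise $g$ would have probability zero.

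Take $w$ from (∗). Define $y$ by declaring stray exactly those positions that lie in a block with $w_i=0$ and occur in no equality of $g$. This $y$ satisfies the equalities of $g$ and its disequalities between blocks. A disequality within a block lies in a block of $I$, where $w_i=0$, so one of its sides is stray. Hence $y$ satisfies $g$.

On the other hand, blocks with $w_i=1$ are constant. In the other blocks, distinct positions with equal values have their indices in $W$, on which $\chi_w$ is injective. So $y$ fits $w$, a contradiction.

The RA therefore has at least $(a/2)^\kappa/2>a^{\kappa/2}$ transitions. Proposition 7 applies with any $Q\le a^{\kappa/2}$, and $\log a=\Omega(\log\min(p,t))$.

**Theorem 4.** There is a constant $c>0$ with the following property. Let $t$ be sufficiently large, $p\ge(\log t)^{12}$, and $Q=\min(p,t)^{c\log t}$. Consider a possibly randomized learner that asks at most $Q$ queries, and whose hypotheses are RAs with conjunctive guards and at most $Q$ transitions. For some sequential DRA with one action of arity $p$, no registers and at most $t$ transitions, and some teacher, it succeeds with probability at most $1/Q$. □

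The hypotheses may be nondeterministic and have any number of registers, and the learner's time is unrestricted. Define the *cost* of a learner as the larger of its number of queries and the size of its hypotheses. By Theorems 2 and 4, for fixed $r$ and $(\log t)^{12}\le p\le t$, the optimal cost of learning tree-guarded DRAs with RA hypotheses is $p^{\Theta(\log t)}$.

### 5.2 Sequential hypotheses

The hypotheses of Section 3 test parameters in no fixed order. This is needed even for sequential targets.

Let $b=\lfloor p/5\rfloor\ge1$, and order the parameters as
$$x_1,\dots,x_b,\quad y_1,\dots,y_b,\quad e_1,e_1',\dots,e_b,e_b',\quad z_1,\dots,z_b,$$
followed by padding. A tuple *selects* the least $i$ with $e_i=e_i'$, if there is one. For uniform $h\in\{0,1\}^b$, the target accepts if some $i$ is selected and $\mathrm{Lock}_h(x_i,y_i,\bar z)$ holds. It has a sequential DRA with $O(b^2)$ transitions. Define $\mathcal M$ in the same way, with $x_i=y_i=z_1=\dots=z_b$ in place of the lock. Then $\epsilon=2^{-b}$.

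Let a sequential DRA agree with $\mathcal M$ on one-letter words, and consider the tree of its initial location. For each $I\subseteq[b]$, choose values of $x,y$ with $x_i=y_i$ exactly for $i\in I$, and a node at depth $2b$ whose path they satisfy. Suppose that $I$ and $I'$ get the same node and $i\in I\setminus I'$.

Extend the values for $I$ by new values for $e,e'$ that are distinct except for $e_i=e'_i$, and by $z_j=x_i$ for all $j$. This tuple is in $\mathcal M$. It satisfies the path to some leaf below the node, and since the automaton is a DRA, that leaf leads to acceptance. At the levels of $e,e'$, the only possible equality edge on this path is $e_i'=e_i$.

Now extend the values for $I'$ along the same path, using a new value at each default edge. The result is accepted. But it selects $i$ or nothing, and $x_i\ne y_i$, so it is not in $\mathcal M$. Hence the $2^b$ nodes are distinct, and Proposition 7 applies.

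**Theorem 5.** Let $p\ge5$ and $Q=2^{\lfloor p/5\rfloor/2}$. Consider a possibly randomized learner that asks at most $Q$ queries, and whose hypotheses are sequential DRAs with at most $Q$ transitions. For some sequential DRA of arity $p$ with no registers and $O(p^2)$ transitions, and some teacher, it succeeds with probability at most $1/Q$. □

## 6 Conclusions

For a fixed number of registers, the cost of large arity depends on the guards that hypotheses may use. With sequential guards it is at least exponential. With conjunctive guards it is $p^{\Theta(\log t)}$ for tree-guarded targets in the range $(\log t)^{12}\le p\le t$, and the upper bound is attained in running time up to a polynomial in $m$. With circuit guards, the number of queries and the size of hypotheses are polynomial for all regular data languages.

Two questions remain open. We do not know the optimal cost of conjunctive hypotheses for targets of large rank. Nor do we know whether circuit guards allow polynomial running time for fixed $r$, as they do for Boolean decision trees [6].
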